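# Neural Collapse in Deep Networks: From Linear to Nonlinear Activations, with a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Dang et al. (2023) showed that the global minimizers of a deep linear network with unconstrained features and mean squared error (MSE) loss exhibit Neural Collapse ($\mathcal{NC}$) across all layers. With ReLU activations this is known to fail when there are enough classes and layers. We determine how much nonlinearity the linear theorem tolerates. Consider $K$ classes, $M\ge2$ layers, and an activation that is the identity on $[0,\infty)$ and has slopes in $[1-\varepsilon,1]$, such as a leaky ReLU. Let
$$\varepsilon_*=\frac{(\log 2K)^{M/2}}{K^{(M-1)/2}}.$$
We prove that if $\varepsilon\le c\,\varepsilon_*$, then every global minimizer has exactly the geometry of the linear model, at every level of weight decay and for both balanced and imbalanced data. The constant $c$ depends only on the depth and the imbalance ratio. For balanced data, we show that the conclusion fails for some such activation once $\varepsilon\ge C\varepsilon_*$. The threshold is therefore sharp at each depth, including its logarithmic factor. We also find the order of the smallest loss attainable beyond the threshold.

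## 1. Introduction

Classifiers trained far past zero error tend to arrange their last-layer features in a rigid pattern. Papyan et al. (2020) named the pattern Neural Collapse. We study three of its properties.

- **($\mathcal{NC}1$)** All samples of a class share one feature vector.
- **($\mathcal{NC}2$)** The centered class-means form a simplex equiangular tight frame (ETF). Without biases, the class-means form an orthogonal frame (OF).
- **($\mathcal{NC}3$)** The classifiers are aligned with the class-means.

The usual setting for proving these properties is the unconstrained features model (UFM) of Mixon et al. (2022), in which the output of the backbone is a free variable. Dang et al. (2023) solved this model under MSE loss when the features are followed by any number of linear layers. They found an OF or an ETF for balanced data. For imbalanced data they found a general orthogonal frame (GOF), which consists of orthogonal vectors of unequal lengths. They left nonlinear activations as a direction for future work.

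**Contributions:** We extend their MSE theorems to nonlinear activations and show that the range of the extension has the best possible order.

**1. UFM + MSE + balanced + deep nonlinear network:** For $\varepsilon\le c_M\varepsilon_*$, all global minimizers are exactly collapsed in every layer, with or without biases (Theorem 3.1). No assumption is made on the minimizer.

**2. UFM + MSE + imbalanced + deep nonlinear network:** In a range of the same order, the GOF, its lengths and the minority collapse threshold are those of the linear model (Theorem 4.1).

**3. Sharpness:** For $\varepsilon\ge C_M\varepsilon_*$, collapse can fail at every weight decay for which the linear optimum is nonzero (Theorem 5.1). We give matching upper and lower bounds on the best loss over all activations with a given $\varepsilon$ (Theorem 5.2).

**Related works:** Liu (2024) extended the linear analysis to imbalanced data with a bias. For ReLU, Tirer & Bruna (2022) treat two layers, assuming that the activation preserves a nuclear norm at the optimum. Súkeník et al. (2023) treat any depth, but only two classes.

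In the negative direction, Súkeník et al. (2024) show that collapse is suboptimal for ReLU when $M\ge4,K\ge6$ or $M=3,K\ge10$. They carry a nonnegative code of rank about $\sqrt K$ through the network and restore full rank in the last hidden layer. Our counterexamples use this design with codes of logarithmic dimension. Under cross-entropy loss, low-rank solutions win even with linear layers (Garrod & Keating, 2024; Garrod et al., 2026).

| | Activation | Classes | Depth | Conclusion |
|---|---|---|---|---|
| Tirer & Bruna (2022) | ReLU | any | 2 | $\mathcal{NC}$, under an assumption |
| Dang et al. (2023) | linear | any | any | $\mathcal{NC}$ |
| Súkeník et al. (2023) | ReLU | 2 | any | $\mathcal{NC}$ |
| Súkeník et al. (2024) | ReLU | $\ge6$ ($\ge10$) | $\ge4$ ($3$) | $\mathcal{NC}$ is suboptimal |
| This work | slopes in $[1-\varepsilon,1]$ | any | any | $\mathcal{NC}$ up to $\varepsilon\asymp\varepsilon_*$ |

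**Notation:** We write $\|\cdot\|$ for the Frobenius or Euclidean norm, $\|\cdot\|_{\rm op}$ for the operator norm and $\|\cdot\|_*$ for the nuclear norm. We set $W_{j:i}=W_j\cdots W_i$, and an empty product is the identity. The symbol $\propto$ means equality up to a positive factor.

## 2. Problem Setup

There are $K\ge2$ classes of sizes $n_1\ge\dots\ge n_K$, with $N=\sum_kn_k$ and one-hot label matrix $Y\in\mathbb R^{K\times N}$. Let $M\ge2$ and $d_{M+1}=K$. The variables are the features $H_1\in\mathbb R^{d_1\times N}$, the weights $W_m\in\mathbb R^{d_{m+1}\times d_m}$ and the biases $b_m$. For an entrywise activation $\phi$, put
$$H_{m+1}=\phi(W_mH_m+b_m\mathbf 1^\top),\qquad 1\le m\le M-1.$$
For positive regularization parameters, the objective is
$$f_\phi=\frac1{2N}\|W_MH_M+b_M\mathbf 1^\top-Y\|^2+\sum_{m=1}^M\frac{\lambda_{W_m}}2\|W_m\|^2+\frac{\lambda_{H_1}}2\|H_1\|^2. \tag{1}$$
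We write $f_{\rm lin}$ when $\phi$ is the identity, and consider two settings.

- **(i) Bias-free.** All $b_m=0$. We put $K'=K$ and $P=I_K$.
- **(ii) Unregularized biases.** All $b_m$ are free. We put $K'=K-1$ and $P=I_K-\frac1K\mathbf 1\mathbf 1^\top$.

In a linear network the hidden biases can be absorbed into $b_M$, so (ii) then reduces to the last-layer bias model of Dang et al.

**Definition 2.1.** For $0<\varepsilon\le1$, the class $\mathcal A_\varepsilon$ consists of the functions $\phi$ with $\phi(x)=x$ for $x\ge0$ and
$$1-\varepsilon\le\frac{\phi(x)-\phi(x')}{x-x'}\le1\qquad\text{for all }x\ne x'.$$

This class contains the identity and the leaky ReLU $\max\{x,(1-\varepsilon)x\}$. The latter is the ReLU when $\varepsilon=1$.

We write $\bar H_m\in\mathbb R^{d_m\times K}$ for the class-means of $H_m$, and $\tilde H_m=\bar H_mP$. We also set
$$R=\min(K',d_M),\qquad a=N\Big(N\lambda_{H_1}\prod_m\lambda_{W_m}\Big)^{1/M},\qquad \tau=\frac{(M-1)^{(M-1)/M}}{M^2},$$
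$$\Lambda=(\log2K)^{M/2}\ge1,\qquad \varepsilon_*=\Lambda K^{-(M-1)/2}.$$

## 3. Neural Collapse in Deep Nonlinear Networks with Balanced Data

In this section every class has $n$ samples.

**Theorem 3.1.** *There is a constant $c_M>0$, depending only on $M$, with the following property. Let $\varepsilon\le c_M\varepsilon_*$, $\phi\in\mathcal A_\varepsilon$, and $d_m\ge R$ for all $m$. Then $\min f_\phi=\min f_{\rm lin}$ in both settings. At every global minimizer of $f_\phi$, each hidden activation acts on the training samples as the identity in setting (i) and as a translation in setting (ii). Moreover:*

*(a) If $a/n<\tau$, there is an orthogonal projector $Q=QP$ of rank $R$ such that, for $m=1,\dots,M$,*

- *($\mathcal{NC}1$)* $H_m=\bar H_mY$,
- *($\mathcal{NC}2$)* $\tilde H_m^\top\tilde H_m\propto W_{M:m}W_{M:m}^\top\propto W_M\tilde H_M\propto Q$,
- *($\mathcal{NC}3$)* $W_{M:m}\propto\tilde H_m^\top$.

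*If $d_M\ge K'$, then $Q=P$. This is an OF in setting (i) and a simplex ETF in setting (ii).*

*(b) If $a/n>\tau$, then $H_1$ and all the weights vanish.*

*(c) If $a/n=\tau$, the three properties in (a) hold with a projector $Q=QP$ of rank at most $R$.*

The proof is in Appendices A–C and has three parts.

1. We write the linear objective as a sum of squares and obtain a stability estimate that is independent of the dimensions and of the weight decay.
2. Near a linear minimizer, the backward signal at a neuron is close to a positive multiple of its forward signal. Using the nonlinearity then costs more than it gains, which gives exact collapse.
3. We exclude distant competitors, which put their weight into a few large singular values. Here we bound the nuclear norm that an entrywise Lipschitz map can create from a product of $M$ matrices (Lemma A.3). This bound is the source of the factor $\Lambda$.

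**Remark 3.2.** The width condition holds if all $d_m\ge K'$, or if the last hidden layer is the narrowest. Some condition is needed. For example, $K$ pairwise non-parallel nonnegative features can pass through layers of width two and then be fitted exactly by a wide leaky ReLU layer. A linear network of the same shape has output rank at most two.

## 4. Neural Collapse in Deep Nonlinear Networks with Imbalanced Data

**Theorem 4.1.** *For every $M$ and $\rho\ge1$ there is $c_{M,\rho}>0$ with the following property. Consider setting (i) with $n_1/n_K\le\rho$ and $d_m\ge R$ for all $m$. Let $\varepsilon\le c_{M,\rho}\,\varepsilon_*$ and $\phi\in\mathcal A_\varepsilon$. Then $\min f_\phi=\min f_{\rm lin}$. The global minimizers of $f_\phi$ are exactly those minimizers of $f_{\rm lin}$ whose hidden pre-activations are fixed by $\phi$.*

*Suppose also that $R=K$ and that no $a/n_k$ equals $\tau$. If $a/n_k<\tau$, let $x_k$ be the largest positive root of $x^{M-1}/(x^M+1)^2=a/n_k$. Otherwise let $x_k=0$. Then every global minimizer satisfies, for $m=1,\dots,M$:*

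- *($\mathcal{NC}1$)* $H_m=\bar H_mY$.
- *($\mathcal{NC}2$)* $\bar H_m^\top\bar H_m\propto\operatorname{diag}(x_k^m/n_k)$, $\;W_{M:m}W_{M:m}^\top\propto\operatorname{diag}(x_k^{M+1-m})$, *and* $W_M\bar H_M=\operatorname{diag}\big(x_k^M/(1+x_k^M)\big)$.
- *($\mathcal{NC}3$) Row $k$ of $W_{M:m}$ is a positive multiple of column $k$ of $\bar H_m$.*

The proof is in Appendix C. The theorem has two consequences.

- **GOF geometry.** Neither the angles nor the lengths of the class-means depend on $\phi$.
- **Minority collapse.** Class $k$ is mapped to zero when $a/n_k>\tau$. The threshold that Dang et al. found for this phenomenon of Fang et al. (2021) does not move.

## 5. Sharpness of the Threshold

We return to balanced data.

**Theorem 5.1.** *Let $a/n<\tau$, in either setting. In each case below, $\inf f_\phi<\min f_{\rm lin}$, and no global minimizer satisfies both $H_m=\bar H_mY$ and $\tilde H_m^\top\tilde H_m\propto P$ for all $m$.*

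*(a) All $d_m\ge4K$ for $m\le M$, the activation $\phi\in\mathcal A_\varepsilon$ is a suitable piecewise linear function, and*
$$\frac{3K(\log_24K)^{M/2}}{(K-1)^{(M+1)/2}}\le\varepsilon\le1 .$$

*(b) The widths are large enough in terms of $K$, the activation is the leaky ReLU, and $C_M(\log2K)^{1/4}\varepsilon_*\le\varepsilon\le1$.*

The lower limit in (a) is at most $C_M\varepsilon_*$. Hence, for these widths and weight decays, the largest $\varepsilon$ for which the linear theorem holds throughout $\mathcal A_\varepsilon$ is $\Theta_M(\varepsilon_*)$.

**Theorem 5.2.** *In setting (i), let $\bar\lambda=(n\lambda_{H_1}\prod_m\lambda_{W_m})^{1/(M+1)}$, $0<\varepsilon\le1$, and*
$$v=\min\big\{1,\ \bar\lambda K,\ \bar\lambda K(\varepsilon_*/\varepsilon)^{2/(M+1)}\big\}.$$
*Then $\min f_\phi\ge c_Mv$ for every $\phi\in\mathcal A_\varepsilon$ and all widths. For widths at least $4K$, some $\phi\in\mathcal A_\varepsilon$ has $\min f_\phi\le C_Mv$. For large enough widths, the leaky ReLU has $\min f_\phi\le C_M(\log2K)^{1/(2M+2)}v$.*

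Both theorems are proved in Appendix D.

**Remark 5.3.** For ReLU, $v$ has order $\min\{1,\bar\lambda K^{2/(M+1)}(\log2K)^{M/(M+1)}\}$. Thus this power of the logarithm cannot be avoided at any width.

## 6. Concluding Remarks

The description of the global minimizers of deep linear networks remains exact for nonlinearity up to order $\varepsilon_*$, and this order cannot be improved. We have not optimized the constants, and the proof gives a small $c_M$.

Two questions remain. For the leaky ReLU alone, as opposed to the class $\mathcal A_\varepsilon$, our two thresholds differ by a factor of order $(\log 2K)^{1/4}$. We also do not know whether the constant in Theorem 4.1 must depend on the imbalance ratio.

# Appendix

Appendix A introduces a normalized problem and three lemmas. Appendix B proves the main inequality for that problem. Appendices C and D prove the theorems. The constants $c,C>0$ depend only on $M$ and $\rho$ and may change from line to line.

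## A. Supporting Lemmas

### A.1 The normalized problem

Let $S=\operatorname{diag}(s_k)$, and let all $s_k$ and $\gamma_k$ lie in $[1,\rho]$. If $P\neq I$, we require $s_k=\gamma_k=1$. Let the functions $\psi_{m,i}$ be nondecreasing and $\varepsilon$-Lipschitz, with $\psi_{m,i}(0)=0$. Define
$$\mathcal E_m(X)_{ik}=\gamma_k\psi_{m,i}(X_{ik}/\gamma_k).$$
For $\theta=(W_0,\dots,W_M)$ with $W_0=W_0P\in\mathbb R^{d_1\times K}$, put
$$X_1=W_0,\qquad E_1=0,\qquad E_m=\mathcal E_m(X_m)\quad(2\le m\le M),\qquad X_{m+1}=W_m(X_m-E_mP).$$
Let $Z=X_{M+1}$ and $Z_{\rm lin}=W_{M:0}$. By induction,
$$W_{m-1:0}-X_m=\sum_{j=2}^{m-1}W_{m-1:j}E_jP\qquad(1\le m\le M+1). \tag{2}$$

Write $\|\theta\|^2=\sum_m\|W_m\|^2$ and define
$$\ell(Z)=(M-1)\|ZS^{-M}\|^2-2M\operatorname{tr}(ZS^{1-M}),$$
$$J(\theta)=\|\theta\|^2+\ell(Z),\qquad J_{\rm lin}(\theta)=\|\theta\|^2+\ell(Z_{\rm lin}).$$
We use $J_{\rm lin}$ also when $W_0\ne W_0P$. With $\mathcal R(Z)=MS^{1-M}-(M-1)ZS^{-2M}$, we have
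$$\ell(Z+A)=\ell(Z)-2\langle\mathcal R(Z),A\rangle+(M-1)\|AS^{-M}\|^2. \tag{3}$$
For an orthogonal projector $\Pi$ and a matrix $A$ of rank at most $r$,
$$\ell(Z)=\ell(\Pi Z)+\ell((I-\Pi)Z),\qquad \ell(A)\ge c\|A\|^2-2M\sqrt r\,\|A\|\ge-Cr. \tag{4}$$

### A.2 Stability of the linear problem

Call $\theta$ *aligned* if $W_m=O_{m+1}\Sigma O_m^\top$ for all $m$. Here $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$ is positive, each $O_m$ has $r$ orthonormal columns, and $r=0$ is allowed.

Call an aligned point a *reference point* if all $\sigma_i\le2\rho$. The reference points form a compact set. For a reference point $\theta^*$ we write
$$X_m^*=W^*_{m-1:0},\qquad Z^*=W^*_{M:0},\qquad G_m^*=(W^*_{M:m})^\top\mathcal R(Z^*).$$
We also put $T_m=S^{2-2m}$.

The first lemma adds a remainder term to the well-known variational formula for Schatten quasi-norms.

**Lemma A.1.** *For every $\theta$ there is an aligned $\theta^\circ$ with the same product $W_{M:0}$ and $\|\theta-\theta^\circ\|^2\le\|\theta\|^2-\|\theta^\circ\|^2$.*

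*Proof.* Take a compact SVD $W_{M:0}=O_{M+1}\Sigma^{M+1}O_0^\top$. For $1\le m\le M$, the matrix $W_{m-1:0}O_0$ has full column rank. Write its QR factorization as $O_mU_m$, where $U_m$ is upper triangular with positive diagonal. Set $U_0=I$ and $U_{M+1}=\Sigma^{M+1}$.

Then $O_{m+1}^\top W_mO_m=U_{m+1}U_m^{-1}$. Its diagonal entries $w_{m,i}$ are positive and satisfy $\prod_{m=0}^Mw_{m,i}=\sigma_i^{M+1}$. Put $W_m^\circ=O_{m+1}\Sigma O_m^\top$. By AM–GM,
$$\langle\theta,\theta^\circ\rangle=\sum_i\sigma_i\sum_mw_{m,i}\ge(M+1)\sum_i\sigma_i^2=\|\theta^\circ\|^2.$$
Expanding $\|\theta-\theta^\circ\|^2$ finishes the proof. ∎

**Lemma A.2.**

*(a) $J_{\rm lin}\ge0$. If $J_{\rm lin}(\theta)=0$, then $\theta$ is aligned, with $O_{M+1}=O_0$ and $SO_0=O_0\Sigma$.*

*(b) For every $\theta$ there is a reference point $\theta^*$ with*
$$\|\theta-\theta^*\|^2+\|Z_{\rm lin}-Z^*\|^2+J_{\rm lin}(\theta^*)\le CJ_{\rm lin}(\theta).$$

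*(c) For every reference point $\theta^*$, every $W_0=W_0P$ and $2\le m\le M$,*
$$\|G_m^*P-X_m^*T_m\|\le C\big(J_{\rm lin}(\theta^*)^{1/2}+\|W_0-W_0^*\|\big).$$

*Proof.* At an aligned point, let $o_i$ and $p_i$ be the columns of $O_0$ and $O_{M+1}$, and put $A_i=\sigma_iS^{-1}$. Then
$$\begin{aligned}J_{\rm lin}&=\sum_i\sigma_i^2\Big[M+1+(M-1)\|A_i^Mo_i\|^2-2M\langle p_i,A_i^{M-1}o_i\rangle\Big]\\&=\sum_i\sigma_i^2\Big[M\|p_i-A_i^{M-1}o_i\|^2+\langle o_i,g(A_i^2)o_i\rangle\Big],\end{aligned} \tag{5}$$
where
$$g(x)=1+(M-1)x^M-Mx^{M-1}=(x-1)^2\sum_{j=0}^{M-2}(j+1)x^j.$$
For general $\theta$, Lemma A.1 gives $J_{\rm lin}(\theta)\ge\|\theta-\theta^\circ\|^2+J_{\rm lin}(\theta^\circ)$. Together with (5), this proves (a).

For (b), obtain $\theta^*$ from $\theta^\circ$ by deleting the indices with $\sigma_i>2\rho$. For such an index $A_i\succeq2I$, so $g(A_i^2)\succeq\frac9{16}A_i^{2M}$. Its term in (5) is therefore at least $c\sigma_i^{2M+2}\ge c\sigma_i^2$. Hence the deletion changes both $\theta^\circ$ and its product by at most $CJ_{\rm lin}(\theta^\circ)$ in squared norm. It does not increase (5).

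For (c), we have $G_m^*-X_m^*T_m=O_mF$, where row $i$ of $F$ is the transpose of
$$\sigma_iS^{1-m}\Big[MA_i^{M-m}(p_i-A_i^{M-1}o_i)+h(A_i)o_i\Big],$$
with $h(t)=Mt^{2M-1-m}-(M-1)t^{2M+1-m}-t^{m-1}$. Since $h(1)=0$, we have $h(t)^2\le C(t-1)^2\le Cg(t^2)$ on $[0,2\rho]$. So $\|F\|^2\le CJ_{\rm lin}(\theta^*)$ by (5), which settles the case $P=I$.

If $P\ne I$, then $T_m=I$. The only additional term is $X_m^*(I-P)=W^*_{m-1:1}(W_0^*-W_0)(I-P)$, and its norm is at most $C\|W_0-W_0^*\|$. ∎

### A.3 The nuclear norm created by an activation

The next proof combines a covering argument with polynomial approximation and tensor powers. The latter device is familiar from the study of approximate rank (see, e.g., Alon, 2009).

**Lemma A.3.** *Let $X=V_{M-1}\Phi(V_0)$, where $V_0$ has $K$ columns and $\Phi$ acts on each column by*
$$u\mapsto\chi_{M-2}(V_{M-2}\cdots\chi_1(V_1u)).$$
*The maps $\chi_j$ are 1-Lipschitz and fix $0$, and $\Phi$ is the identity if $M=2$. Let $E_{ik}=\psi_i(X_{ik})$, where each $\psi_i$ is $\varepsilon$-Lipschitz and fixes $0$. Then*
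$$\|E\|_*\le C_M\,\varepsilon\,\frac{\sqrt K}{\Lambda}\prod_{j=0}^{M-1}\|V_j\|.$$

*Proof.* After rescaling the maps, we may assume $\varepsilon=1$ and $\|V_j\|=1$ for all $j$. Fix an integer $q\ge1$.

*Covering.* A matrix of Frobenius norm one has $j$-th singular value at most $j^{-1/2}$. Consider the image of the unit ball in its left singular basis. The coordinates after the $q$-th have total norm at most $q^{-1/2}$. The first $q$ coordinates lie in the ellipsoid with semi-axes $j^{-1/2}$, $j\le q$.

This ellipsoid contains the ball of radius $q^{-1/2}$. By volume comparison, it has a $q^{-1/2}$-net of size at most $3^q(q^q/q!)^{1/2}\le5^q$. So the image is covered by $5^q$ balls of radius $2/\sqrt q$. Iterating, $\Phi$ maps a ball of radius $r$ into at most $5^{qM}$ balls of radius $r\delta$, where $\delta=(2/\sqrt q)^{M-2}$.

*Cells.* Let $u_k$ be the columns of $V_0$. Let $r_k$ be the least number of the form $2^jK^{-1/2}$, with integer $j\ge0$, that is at least $\|u_k\|$. Then $\sum_kr_k^2\le5$, and the $r_k$ take at most $C\log2K$ values.

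We can therefore partition the columns into at most $C5^{qM}\log2K$ cells with the following property. On each cell $\mathcal I$, the radius $r_k=r$ is constant and
$$\Phi(u_k)=z+r\delta v_k,\qquad\|v_k\|\le1,\qquad\|z\|\le Cr,\qquad r^2|\mathcal I|\le5.$$

*Approximation on a cell.* Write the rows of $V_{M-1}$ as $\alpha_iw_i$, with unit vectors $w_i$ and $\sum_i\alpha_i^2=1$. For $k\in\mathcal I$,
$$E_{ik}=\psi_i(\alpha_i\langle w_i,z\rangle)+\alpha_ir\delta\,F_i(\langle w_i,v_k\rangle),$$
where $F_i$ is 1-Lipschitz and $F_i(0)=0$. The first term forms a matrix of rank at most one and norm at most $Cr\sqrt{|\mathcal I|}\le C$.

By Jackson's theorem, $F_i$ is within $C/q$ on $[-1,1]$ of a polynomial $\sum_{j\le q}\beta_{ij}t^j$. This polynomial is bounded by $C$ on $[-1,1]$, so its Chebyshev coefficients are bounded by $2C$. The absolute values of the coefficients of the $j$-th Chebyshev polynomial sum to at most $3^j$. Hence $\sum_j|\beta_{ij}|\le C3^q$. Now
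$$\sum_j\beta_{ij}\langle w_i,v_k\rangle^j=\Big\langle\bigoplus_j\beta_{ij}w_i^{\otimes j},\ \bigoplus_jv_k^{\otimes j}\Big\rangle .$$
Since $\|AB\|_*\le\|A\|\|B\|$, the polynomial part of $E$ on this cell has nuclear norm at most $C3^qr\delta\sqrt{(q+1)|\mathcal I|}\le C4^q$.

*Summation.* The approximation errors of all cells together form a matrix with $K$ columns and Frobenius norm at most $C\delta/q\le Cq^{-M/2}$. Therefore
$$\|E\|_*\le C(4\cdot5^M)^q\log2K+C\sqrt K\,q^{-M/2}.$$
Choose $q=\lceil\log(2K)/(4\log(4\cdot5^M))\rceil$. The first term is then at most $CK^{1/4}\log2K$, and both terms are at most $C\sqrt K/\Lambda$. ∎

## B. The Main Inequality

**Proposition B.1.** *Suppose $\kappa:=\varepsilon/\varepsilon_*$ is sufficiently small in terms of $M$ and $\rho$. If $J(\theta)\le0$, then all $E_m$ vanish. Consequently $J\ge0$, and equality implies that all $E_m=0$ and $J_{\rm lin}(\theta)=0$.*

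*Proof.* The last sentence follows from the preceding one and Lemma A.2(a). Assume $J(\theta)\le0$ and $\kappa\le1$.

**Step 1: A priori bounds.** The function $J$ is a strictly convex quadratic in $W_M$, and no $E_m$ depends on $W_M$. We may thus assume that $W_M$ minimizes $J$ with the other matrices fixed.

For a unit vector $u$, compare $W_M$ with $(I-uu^\top)W_M$. By (4), this gives $\ell(uu^\top Z)\le0$, and then $\|u^\top Z\|\le C$. Hence
$$\|Z\|_{\rm op}\le C,\qquad\|\mathcal R(Z)\|_{\rm op}\le C,\qquad\|\theta\|^2\le-\ell(Z)\le CK.$$
Define
$$D^2=\min_{\theta^*\text{ reference}}\big\{\|\theta-\theta^*\|^2+\|Z-Z^*\|^2+J_{\rm lin}(\theta^*)\big\}.$$
Taking $\theta^*=0$ shows that $D^2\le CK$.

Steps 2–4 prove that $D<\Lambda$. Suppose instead that $D\ge\Lambda$. Fix a minimizing $\theta^*$ and put $\Delta_m=W_m-W_m^*$, so that $\|\Delta_m\|\le D$. From $1\le\Lambda\le D\le C\sqrt K$ we get
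$$\varepsilon\sqrt K\,D^{M-2}\le C\kappa\Lambda,\qquad\varepsilon\sqrt K\le C\kappa D,\qquad\varepsilon D\le C\ \text{ if }M\ge3. \tag{6}$$

**Step 2: Splitting the nonlinear terms.** Let $\Xi_m=X_m-X_m^*-\Delta_{m-1:0}$. We claim that $\|\Xi_m\|\le CD^{m-1}$ for $m\le M$. We have $\Xi_1=0$ and
$$\Xi_{m+1}=W_m\Xi_m+\Delta_mX_m^*+W_m^*\Delta_{m-1:0}-W_mE_mP.$$
Here $\|W_m\|_{\rm op}\le CD$ and $E_1=0$. For $2\le m\le M-1$, the induction hypothesis and (6) give
$$\|E_m\|\le\varepsilon\|X_m\|\le C\varepsilon(\sqrt K+D^m)\le CD^{m-1}.$$
Each of the four terms therefore has norm at most $CD^m$, which proves the claim.

For $2\le m\le M$, write $E_m=E_m'+E_m''$ with $E_m''=\mathcal E_m(X_m-X_m^*)$. The functions $\psi_{m,i}$ are nondecreasing and $\varepsilon$-Lipschitz. So each entry of $E_m'$ is the corresponding entry of $X_m^*$ times a number in $[0,\varepsilon]$. Thus
$$\langle X_m^*T_m,E_m'\rangle\ge0,\qquad\|E_m'\|\le C\varepsilon\sqrt K\le C\kappa D. \tag{7}$$
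For the other part,
$$\|E_m''\|_*\le\|\mathcal E_m(\Delta_{m-1:0})\|_*+\varepsilon\sqrt K\,\|\Xi_m\|\le C\varepsilon\sqrt K\Big(\frac{D^M}\Lambda+D^{M-1}\Big)\le C\kappa D^2. \tag{8}$$
For $m<M$, the middle inequality uses $\|\mathcal E_m(\Delta_{m-1:0})\|_*\le\varepsilon\sqrt KD^m$. For $m=M$, it uses Lemma A.3 with identity maps $\chi_j$ and $V_0=\Delta_0\operatorname{diag}(\gamma_k)^{-1}$. The last inequality uses $D\ge\Lambda$ and (6).

**Step 3: Removing a few output directions.** Fix $\eta\in(0,1)$, to be chosen below. Constants $C_\eta$ may depend on $\eta$, while constants $C$ do not.

Each $\Delta_j$ has at most $\eta D^2$ singular values above $\eta^{-1/2}$. Set these to zero to obtain $\Delta_j^\eta$, and let
$$B_m=(W_M^*+\Delta^\eta_M)\cdots(W_m^*+\Delta^\eta_m).$$
Replacing one factor at a time shows that
$$\operatorname{rank}(W_{M:m}-B_m)\le M\eta D^2,\qquad\|B_m\|_{\rm op}\le C_\eta,\qquad\|B_m-W^*_{M:m}\|\le C_\eta D.$$
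Put $A'=\sum_{m=2}^MB_mE_m'P$ and $A''=\sum_{m=2}^MB_mE_m''P$. If $\kappa$ is small in terms of $\eta$, then (7) and (8) give
$$\|A'\|^2\le\eta D^2,\qquad\|A''\|_*\le\eta D^2.$$

Consider the span of the columns of all $W_{M:m}-B_m$, together with the left singular vectors of $A''$ whose singular values exceed one. Let $\Pi$ project onto its orthogonal complement. Then
$$\operatorname{rank}(I-\Pi)\le(M^2+1)\eta D^2,\qquad\|\Pi A''\|^2\le\|A''\|_*.$$
By (2),
$$\Pi(Z_{\rm lin}-Z)=\Pi(A'+A''),\qquad\|\Pi(Z_{\rm lin}-Z)\|^2\le4\eta D^2. \tag{9}$$

Next we bound the pairing of this matrix with $\mathcal R(Z)$. First,
$$|\langle\mathcal R(Z),\Pi A''\rangle|\le C\|A''\|_*\le C\eta D^2.$$
Second, $\|\Pi B_m-W^*_{M:m}\|\le C_\eta D$ and $\|\mathcal R(Z)-\mathcal R(Z^*)\|\le CD$. With Step 1 and Lemma A.2(c), these give
$$\|B_m^\top\Pi\,\mathcal R(Z)P-X_m^*T_m\|\le C_\eta D.$$
Both parts of (7) now yield
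$$\langle\mathcal R(Z),\Pi A'\rangle=\sum_m\langle B_m^\top\Pi\,\mathcal R(Z)P,E_m'\rangle\ge-C_\eta\kappa D^2.$$
For $\kappa$ small in terms of $\eta$, we conclude that
$$\langle\mathcal R(Z),\Pi(Z_{\rm lin}-Z)\rangle\ge-C\eta D^2. \tag{10}$$

**Step 4: A closer reference point.** Let $\theta'$ be $\theta$ with $W_M$ replaced by $\Pi W_M$. Then $\|\theta'\|^2+\|\theta-\theta'\|^2=\|\theta\|^2$.

By (4), $\ell(\Pi Z)\le\ell(Z)+C\eta D^2$. Apply (3) at $\Pi Z$, and note that $\Pi\mathcal R(\Pi Z)=\Pi\mathcal R(Z)$. By (9) and (10), $\ell(\Pi Z_{\rm lin})\le\ell(\Pi Z)+C\eta D^2$. Therefore
$$J_{\rm lin}(\theta')+\|\theta-\theta'\|^2\le J(\theta)+C\eta D^2\le C\eta D^2.$$
Since $\|Z\|_{\rm op}\le C$, we also have
$$\|Z-\Pi Z_{\rm lin}\|^2=\|(I-\Pi)Z\|^2+\|\Pi(Z-Z_{\rm lin})\|^2\le C\eta D^2.$$
Apply Lemma A.2(b) to $\theta'$, and use the resulting reference point in the definition of $D$. This gives $D^2\le C\eta D^2$, with $C$ independent of $\eta$. Choosing first $\eta<1/C$ and then $\kappa$ small gives a contradiction. Hence $D<\Lambda$.

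**Step 5: The nonlinear terms vanish.** We now know that $\|W_m\|_{\rm op}\le L:=2\rho+\Lambda$ for all $m$. Put
$$\delta^2=J_{\rm lin}(\theta),\qquad\xi^2=\sum_m\|E_m\|^2,\qquad G_m=W_{M:m}^\top\mathcal R(Z_{\rm lin}).$$
Take a new $\theta^*$ from Lemma A.2(b), so that $\|\theta-\theta^*\|\le C\delta$ and $J_{\rm lin}(\theta^*)\le C\delta^2$.

For $2\le m\le M$, the matrices $G_m$ and $W_{m-1:0}$ are sums of products with at most $2M$ weight factors. Replace these factors one at a time by those of $\theta^*$. With (2) and Lemma A.2(c), this gives
$$\|G_mP-X_mT_m\|\le CL^{2M}(\delta+\xi).$$
Each entry of $E_m$ is the corresponding entry of $X_m$ times a number in $[0,\varepsilon]$. So $\langle X_mT_m,E_m\rangle\ge c\|E_m\|^2/\varepsilon$. By (2) and (3),
$$\begin{aligned}0\ge J(\theta)&\ge\delta^2+2\sum_m\langle G_mP,E_m\rangle\\&\ge\delta^2+\frac c\varepsilon\xi^2-CL^{2M}(\delta+\xi)\xi\ \ge\ \Big(\frac c\varepsilon-CL^{4M}\Big)\xi^2.\end{aligned}$$
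Finally, $\varepsilon L^{4M}\le C\kappa\Lambda^{4M+1}/\sqrt K\le C\kappa$. For small $\kappa$ the last bracket is positive, so $\xi=0$. ∎

## C. Proof of Theorems 3.1 and 4.1

We treat both theorems together. Setting (ii) occurs only with balanced data.

**One sample per class.** We use a selection argument of Súkeník et al. (2023). Choose one sample uniformly from each class, and copy its feature to the whole class. The expected objective of this collapsed configuration equals the original objective. So it suffices to prove lower bounds for collapsed configurations. Moreover, every selection from a global minimizer is again a global minimizer.

**Normalization.** Take a collapsed configuration, and let $\bar Z$ be its $K\times K$ matrix of class outputs. Put $N_0=\operatorname{diag}(\sqrt{n_k})$ and define $\theta=(\hat W_0,\dots,\hat W_M)$ by
$$\hat W_0=\sqrt{N\lambda_{H_1}/a}\;\bar H_1N_0P,\qquad\hat W_m=\sqrt{N\lambda_{W_m}/a}\;W_m.$$
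Let $t_m$ be the product of the first $m$ scalar factors. The definition of $a$ gives $t_{M+1}=a^{-1/2}$.

Let $\psi(x)=x-\phi(x)$. In setting (i), put $\mu_{m,i}=0$. In setting (ii), let $\mu_{m,i}$ be the mean pre-activation of neuron $i$ of $H_m$. Define
$$\gamma_k=\sqrt{n_k/n_K},\qquad\psi_{m,i}(x)=t\big[\psi(\mu_{m,i}+x/t)-\psi(\mu_{m,i})\big]\quad\text{with }t=t_m\sqrt{n_K}.$$
These functions are admissible in Section A.1. By induction, $X_m-E_mP=t_m\bar H_mN_0P$ and $Z=a^{-1/2}\bar ZN_0P$.

Put $y_k=\sqrt{n_k/a}$ and $\hat Y=\operatorname{diag}(y_k)$. Then
$$\frac{2N}af_\phi\ge\|\theta\|^2+\|Z-\hat YP\|^2=\|\theta\|^2+\|Z-\hat Y\|^2-\|\hat Y(I-P)\|^2. \tag{11}$$
Equality always holds in setting (i). In setting (ii), it holds when $\bar H_1\mathbf 1=0$ and $\bar Z\mathbf 1=\mathbf 1$.

**Separating the weight decay.** Let $s_c=(M-1)^{1/(2M)}$. The function $s^{M+1}+s^{1-M}$ increases on $[s_c,\infty)$, starting from $y_c=Ms_c^{1-M}=\tau^{-1/2}$. Define $s_k\ge s_c$ and $\omega_k\ge0$ by
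$$s_k^{M+1}+s_k^{1-M}=\max(y_k,y_c),\qquad\omega_k=1-(M-1)s_k^{-2M}.$$
Both sequences are nonincreasing in $k$, and $\omega_k>0$ exactly when $a/n_k<\tau$. Let $e_k$ be the standard basis vectors. Completing the square in each column gives
$$\|\theta\|^2+\|Z-\hat Y\|^2=J(\theta)+\Omega(Z)+\sum_k(y_k^2-\omega_ks_k^{2M+2}), \tag{12}$$
where
$$\Omega(Z)=\sum_k\omega_k\|Ze_k-s_k^{M+1}e_k\|^2+2\sum_k(y_c-y_k)_+Z_{kk}.$$

Dividing $\theta$ and $S$ by $s_K$, and replacing $\psi_{m,i}(x)$ by $s_K^{-m}\psi_{m,i}(s_K^mx)$, divides $J$ and $J_{\rm lin}$ by $s_K^2$. Since $s_K\ge1$, we have $(s_1/s_K)^{M+1}\le2\sqrt{n_1/n_K}$. So Lemma A.2(a) and Proposition B.1 apply with $2\rho$ in place of $\rho$, whatever the weight decay.

**Lower bound.** If $Z_{kk}<0$, changing the sign of row $k$ of $\hat W_M$ strictly decreases the left side of (12). We may therefore assume that all $Z_{kk}\ge0$.

Since $\operatorname{rank}Z\le R$, the Eckart–Young theorem applied to $Z\operatorname{diag}(\sqrt{\omega_k})$ gives
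$$\Omega(Z)\ge\Omega_{\min}:=\sum_{k>R}\omega_ks_k^{2M+2}.$$
Proposition B.1 gives $J\ge0$. With (11) and (12), we obtain a lower bound on $f_\phi$ that does not depend on $\phi$.

**Attainment.** Let $r=\min(R,\#\{k:\omega_k>0\})$.

In setting (i), let every $\hat W_m$ have diagonal entries $s_1,\dots,s_r$ and zeros elsewhere. All pre-activations are then nonnegative.

In setting (ii), take an aligned point with $\Sigma=s_1I_r$ and with $O_0=O_{M+1}$ orthogonal to $\mathbf 1$. Choose the hidden biases successively so that all pre-activations are positive. Choose $b_M$ so that $\bar Z\mathbf 1=\mathbf 1$.

In both cases (11) is an equality, $J=0$ and $\Omega=\Omega_{\min}$. This holds for every $\phi\in\mathcal A_\varepsilon$, including the identity. Hence $\min f_\phi=\min f_{\rm lin}$.

**Action of the activation, and $\mathcal{NC}1$.** Every collapsed minimizer has $J=0$, so all $E_m$ vanish. Thus, at each neuron, $\psi$ vanishes on the $K$ pre-activations in setting (i), and is constant on them in setting (ii).

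For a general minimizer, apply this to every selection. The same conclusion follows for all $N$ samples. In setting (ii), this uses $K\ge2$: changing one representative at a time does not change the constant.

After absorbing these constants into the biases, we have a minimizer of $f_{\rm lin}$. For fixed weights and biases, $f_{\rm lin}$ is a sum over samples of strictly convex functions of their features, with the same function within each class. This proves $\mathcal{NC}1$.

Conversely, in setting (i), a minimizer of $f_{\rm lin}$ whose pre-activations are fixed by $\phi$ has $f_\phi=f_{\rm lin}$. It therefore minimizes $f_\phi$.

**Geometry.** At a minimizer, $J_{\rm lin}(\theta)=0$. By Lemma A.2(a), the projector $Q=O_0O_0^\top$ commutes with $S$, and
$$t_m\bar H_mN_0P=O_mO_0^\top S^m,\qquad\hat W_{M:m}=S^{M+1-m}O_0O_m^\top,\qquad Z=QS^{M+1}. \tag{13}$$
In particular $Q=QP$ and $\operatorname{rank}Q\le R$. Also,
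$$\Omega_{\min}=\Omega(Z)=\sum_k\omega_ks_k^{2M+2}(1-Q_{kk})+2\sum_k(y_c-y_k)_+s_k^{M+1}Q_{kk}.$$

For balanced data, this forces $\operatorname{tr}Q=R$ if $a/n<\tau$, and $Q=0$ if $a/n>\tau$. Since $S$ and $N_0$ are then multiples of the identity, (13) gives Theorem 3.1.

In the second part of Theorem 4.1 we have $\Omega_{\min}=0$. So $Q$ is the coordinate projector onto the classes with $a/n_k<\tau$. For these classes, the equation defining $s_k$ says that $s_k^2=x_k$. The stated formulas follow from (13) and $s_k^{M+1}/y_k=x_k^M/(1+x_k^M)$. ∎

## D. Proof of Theorems 5.1 and 5.2

For a collapsed configuration with balanced data, put $\beta=\|\bar H_1\|\prod_m\|W_m\|$. By AM–GM,
$$f_\phi\ge\frac1{2K}\|\bar Z-I\|^2+\frac{M+1}2\,\bar\lambda\,\beta^{2/(M+1)}, \tag{14}$$
with equality when the $M+1$ penalty terms are equal.

**Lemma D.1.** *In each case below there are matrices $V_0,\dots,V_M$ with the following property. For all positive $\alpha_0,\dots,\alpha_M$, some $\phi\in\mathcal A_\varepsilon$ makes the bias-free network with $\bar H_1=\alpha_0V_0$ and $W_m=\alpha_mV_m$ output $\bar Z=(\prod_m\alpha_m)I$.*

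*(a) The widths are at most $4K$, $\phi$ is piecewise linear, and $\prod_m\|V_m\|\le\sqrt8\,K(\log_24K)^{M/2}/\varepsilon$.*

*(b) The widths depend only on $K$, $\phi$ is the leaky ReLU, and $\prod_m\|V_m\|\le C_MK\Lambda(\log2K)^{1/4}/\varepsilon$.*

*Proof.* (a) Let $q=\lfloor\log_24K\rfloor\ge3$. Then $2^q-q-1\ge2^{q-1}>K$. So there are distinct $u_1,\dots,u_K\in\{0,1\}^q$, each with at least two ones.

Let these be the columns of $V_0$, and let $V_1=\dots=V_{M-2}=I_q$. Let $V_{M-1}$ have the rows $-w$ for $w\in\{0,1\}^q$. Put
$$(V_M)_{kw}=-\frac4{\varepsilon2^q}(-1)^{\langle w,u_k\rangle}.$$

Let $b=\alpha_0\cdots\alpha_{M-1}$. Give $\phi$ slope $1-\varepsilon$ on the intervals $[-(2j+1)b,-2jb]$ for $j=0,1,\dots$, and slope one elsewhere. For integers $j\ge0$,
$$\phi(-bj)=-bj+\varepsilon b\lceil j/2\rceil=-b\Big(1-\frac\varepsilon2\Big)j+\frac{\varepsilon b}4-\frac{\varepsilon b}4(-1)^j.$$
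The earlier layers are nonnegative, so the last hidden layer has entries $\phi(-b\langle w,u_k\rangle)$.

The characters $w\mapsto(-1)^{\langle w,u_k\rangle}$ are mutually orthogonal. They are also orthogonal to all affine functions of $w$, because each $u_k$ has at least two ones. The output is therefore $\alpha_MbI$. Finally,
$$\prod_m\|V_m\|^2\le Kq\cdot q^{M-2}\cdot q2^{q-1}\cdot\frac{16K}{\varepsilon^22^q}=\frac{8K^2q^M}{\varepsilon^2}.$$

(b) Let $q=\lceil16\log K\rceil$. Apply Hoeffding's inequality and a union bound to random sign vectors. This gives unit vectors $v_1,\dots,v_K\in\mathbb R^q$ with $|\langle v_k,v_l\rangle|\le1/2$ for $k\ne l$.

For a standard Gaussian vector $g$ and $t=\langle v_k,v_l\rangle$, the arc-cosine kernel formula (Cho & Saul, 2009) gives
$$\mathbb E\,|\langle g,v_k\rangle||\langle g,v_l\rangle|=\frac2\pi\big(\sqrt{1-t^2}+t\arcsin t\big)=\sum_{j\ge0}c_jt^{2j}.$$
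The second derivative in $t$ is $\frac2\pi(1-t^2)^{-1/2}$. Hence $c_0>0$ and $c_j\ge cj^{-5/2}$ for $j\ge1$.

Each matrix $(\langle v_k,v_l\rangle^{2j})_{kl}$ is positive semidefinite. For $j=\lceil\log_42K\rceil$ it is at least $I/2$, by diagonal dominance. By the law of large numbers, there are therefore vectors $g_1,\dots,g_d$ with mean squared norm at most $2q$ such that the matrix $A_{ik}=|\langle g_i,v_k\rangle|/\sqrt d$ satisfies
$$A^\top A\succeq c(\log2K)^{-3/2}I.$$

Let $V_0$ have the columns $(v_k^+,v_k^-)$, formed from positive and negative parts. Let $V_1=\dots=V_{M-2}=I_{2q}$. Let $V_{M-1}$ have the rows $(g_i,-g_i)/\sqrt d$, followed by their negatives. Put $V_M=\varepsilon^{-1}[A^\dagger,A^\dagger]$, where $A^\dagger$ is the pseudoinverse.

The leaky ReLU is positively homogeneous and satisfies $\phi(x)+\phi(-x)=\varepsilon|x|$, so the output is as required. The norms satisfy
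$$\prod_m\|V_m\|^2\le K\cdot(2q)^{M-2}\cdot8q\cdot\frac{CK(\log2K)^{3/2}}{\varepsilon^2}.\qquad\blacksquare$$

In what follows, we pad these networks with zeros to reach the given widths.

**Proof of Theorem 5.1.** For $z\ge0$, consider a linear network whose $M+1$ factors are multiples of matching rank-$K'$ partial isometries, with equal penalties and output $\bar Z=zP+(I-P)$. It has $\beta=zK'^{(M+1)/2}$, so its objective is
$$F(z)=\frac{K'}{2K}(z-1)^2+\frac{M+1}2\bar\lambda K'z^{2/(M+1)}.$$
By Appendix C and $a/n<\tau$, we have $\min f_{\rm lin}=F(z_0)$ for some $z_0>0$.

In Lemma D.1, choose the $\alpha_m$ with product $z_0$ and with equal penalty terms. In setting (ii), add the bias $b_M=\frac{1-z_0}K\mathbf 1$. The output then equals that of the linear minimizer. Either hypothesis on $\varepsilon$ gives $\prod_m\|V_m\|<(K-1)^{(M+1)/2}$. By the equality case of (14), $f_\phi<F(z_0)$.

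Now take any collapsed configuration with $\tilde H_m^\top\tilde H_m\propto P$ for all $m$. Then $\|\tilde H_m\|_{\rm op}=\|\tilde H_m\|/\sqrt{K'}$. The activation increases neither norms nor pairwise distances, so
$$\|\tilde H_{m+1}\|\le\|W_m\tilde H_m\|\le\|W_m\|\,\|\tilde H_m\|/\sqrt{K'}.$$
The same bound holds for the last layer, with $\bar ZP$ on the left. Put $z=\|\bar ZP\|/\sqrt{K'}$. We obtain $\beta\ge zK'^{(M+1)/2}$ and $\|\bar Z-I\|^2\ge K'(z-1)^2$. By (14), $f_\phi\ge F(z)\ge\min f_{\rm lin}$, so this configuration is not optimal. ∎

**Proof of Theorem 5.2.** The upper bounds come from three networks:

- the zero network;
- the nonnegative diagonal network with $\bar Z=I$ and equal penalties;
- the networks of Lemma D.1 with $\prod_m\alpha_m=1$ and equal penalties.

For the last of these, note that $(K\Lambda/\varepsilon)^{2/(M+1)}=K(\varepsilon_*/\varepsilon)^{2/(M+1)}$.

For the lower bound, it suffices to consider a collapsed configuration with $f_\phi<1/16$. Then $\|\bar Z-I\|^2<K/8$. By Mirsky's inequality, at least $K/2$ singular values of $\bar Z$ exceed $1/2$. Let $p=2/(M+1)\le2/3$, and let $\|\cdot\|_p$ be the Schatten quasi-norm. We get $\|\bar Z\|_p^p\ge K/4$.

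Put $E_m=W_{m-1}\bar H_{m-1}-\bar H_m$. As in (2),
$$\bar Z=W_{M:1}\bar H_1-W_MA,\qquad A=\sum_{m=2}^MW_{M-1:m}E_m.$$
For $m<M$, the corresponding summand has nuclear norm at most $\|W_{M-1:m}\|\|E_m\|\le\varepsilon\beta/\|W_M\|$. Lemma A.3 bounds the summand with $m=M$. Hence
$$\|W_M\|\,\|A\|_*\le C\varepsilon\beta\sqrt K/\Lambda.$$

Hölder's inequality for Schatten quasi-norms gives $\|W_{M:1}\bar H_1\|_p\le\beta$ and
$$\|W_MA\|_p\le K^{1/p-3/2}\|W_MA\|_{2/3}\le K^{1/p-3/2}\|W_M\|\,\|A\|_*\le C\beta\,\varepsilon/\varepsilon_*.$$
Since $\|\cdot\|_p^p$ is subadditive for $p\le1$, we obtain $K/4\le\beta^p\big(1+C(\varepsilon/\varepsilon_*)^p\big)$. Thus $\beta^p\ge cK\min\{1,(\varepsilon_*/\varepsilon)^p\}$, and (14) gives $f_\phi\ge c_Mv$. ∎
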